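\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title[Flexibility of damped NLS]{Flexibility and lack of uniform $L^2$ decay for the nonlinear Schr\"odinger equation on the line with localized damping and a large power}
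\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the defocusing equation $iy_t+y_{xx}-|y|^py+ia(x)y=0$ on the real line, where $a$ is real, bounded and Lipschitz, and $p$ exceeds a large absolute constant. We first show that a thin, fast pulse of vanishing mass can change the phase of a solution by a finite amount, while leaving it almost undisturbed before and after the encounter. With many such pulses we then determine the closure in $C([0,T];L^2(\R))$ of the set of solutions with smooth compactly supported data. It consists of all curves that satisfy the mass identity. It follows that the best decay rate valid uniformly on a ball of $L^2(\R)$ about the origin, however small, is $\inf a$. Thus a nonnegative damping that vanishes at a single point gives no decay that is uniform on such a ball. For $a=0$, the flow is discontinuous in the $L^2$ topology at every nonzero point.
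\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the behavior at the $L^2$ level of the damped defocusing Schr\"odinger equation
\begin{equation}\label{nls}
\begin{cases}
i\,y_t+y_{xx}-|y|^py+i\,a(x)\,y=0\quad\text{in }\R\times(0,T),\\
y(0)=y_0\quad\text{in }\R .
\end{cases}
\end{equation}
Each $y_0\in H^1(\R)$ gives a unique global solution, which obeys the mass identity
\begin{equation}\label{mass}
\|y(t)\|^2+2\int_0^t\!\int_\R a|y|^2\,dx\,dt'=\|y(0)\|^2,\qquad 0\le t\le T .
\end{equation}
Here and below $\|\cdot\|$ is the norm of $L^2(\R)$. We prove that, for large $p$, \eqref{mass} is the only constraint on solutions that survives uniform limits in $L^2$.

\subsection{Assumptions}
The coefficient $a\in W^{1,\infty}(\R)$ is real valued. No sign condition is needed, and $a=0$ is allowed. The exponent is any real number $p\ge p_0$, where $p_0\ge100$ is an absolute constant that is fixed in Section~\ref{s2} and that we do not compute. We write $f(z)=|z|^pz$ and denote by $f'$ its real differential.

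The operator $i\partial_x^2-a$ generates a group on $L^2$, on $H^1$ and on its domain $H^2$. The map $f$ is locally Lipschitz on $H^1$ and $H^2$, with $\|f(y)\|_{H^2}\le C\|y\|_\infty^p\|y\|_{H^2}$, and the energy grows at most exponentially. Hence $H^2$ data give solutions in $C(\R;H^2)\cap C^1(\R;L^2)$. On a bounded time interval, their $H^2$ norm is controlled by that of the datum and by $\|a\|_{W^{1,\infty}}$.

\subsection{A few words on earlier results}
Cavalcanti, Corr\^ea, \"Ozsar\i, Sep\'ulveda and V\'ejar-Asem \cite{CCOSV} state that the mass decays exponentially, for every $p>0$ and in every dimension. On the whole space they assume that $a\ge0$, that $a\ge a_0>0$ outside a ball, and that $|\nabla a|^2\lesssim a$. Their constants depend on $\|y_0\|_{H^1}$. Cubic and quintic equations on the line had been treated in \cite{CDSN,Natali}.

For the cubic equation on the circle, Laurent \cite{Laurent} obtained a decay that is uniform on bounded sets of $L^2$. Le Balc'h and Martin \cite{LM} proved that the total energy of the cubic equation decays with constants independent of the data, on tori of dimension at most three and under a geometric condition. They note that on the circle their method covers all powers, and they ask whether the mass alone decays uniformly in the cubic case.

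Without damping, \eqref{nls} is locally well posed in $L^2$ for $p\le4$ \cite{CW}. For $p>4$, Christ, Colliander and Tao \cite{CCT} showed that the flow is not uniformly continuous in $L^2$, and that norm inflation occurs in $H^s$ for $0<s<\frac12-\frac2p$. Dense sets of pathological data at positive supercritical regularity are constructed in \cite{CaG,CG}. Norm inflation cannot occur in $L^2$, and we know of no earlier proof that the defocusing flow on the line is discontinuous in that topology.

\subsection{Motivation}
The decay estimate of \cite{CCOSV} involves only the mass, but its constants involve the energy. The results for the cubic equation suggest that this dependence might be removable. So does the fact that a defocusing nonlinearity tends to push mass towards the damped region. Since \cite{CCOSV} admits every power, it leads to a broader question: for large $p$, what can be said about a solution at the $L^2$ level when its energy is not known?

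\subsection{Main result}

\begin{definition}
A curve $u\in C([0,T];L^2(\R))$ is \emph{admissible} if it satisfies the identity \eqref{mass}. It is not required to solve any equation.
\end{definition}

\begin{theorem}[Flexibility]\label{main}
There is an absolute constant $p_0$ with the following property. Let $p\ge p_0$, let $a\in W^{1,\infty}(\R)$ be real, and let $T>0$. For every admissible curve $u$ and every $\eta>0$ there is $y_0\in C_c^\infty(\R)$ such that the solution of \eqref{nls} satisfies
\[
\sup_{0\le t\le T}\|y(t)-u(t)\|<\eta .
\]
Hence the closure of the set of solutions in $C([0,T];L^2(\R))$ is exactly the set of admissible curves.
\end{theorem}

\begin{corollary}[Uniform decay rate and discontinuity]\label{cor}
Let $p$, $a$ and $T$ be as in Theorem~\ref{main}.
\begin{enumerate}
\item[(i)] For every $R>0$,
\[
\sup\big\{\|y(T)\|:\ y_0\in C_c^\infty(\R),\ \|y_0\|\le R\big\}=R\,e^{-T\inf a}.
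\]
\item[(ii)] If $a=0$, the map $y_0\mapsto y(T)$ on $H^1(\R)$ is discontinuous for the $L^2$ topology at every $y_0\ne0$.
\end{enumerate}
\end{corollary}

Suppose that $a\ge0$ vanishes somewhere. By (i), the estimate $\|y(t)\|\le Ce^{-\gamma t}\|y_0\|$ cannot hold with $C,\gamma>0$ depending only on a bound for the mass, however small that bound is.

\begin{remark}
Some lower bound on $p$ is necessary. For $p\le4$, well-posedness in $L^2$ implies that a limit of solutions is determined by its initial value.
\end{remark}

\subsection{Orientation}
The proof has four steps.
\begin{itemize}
\item[Step 1:] A pulse of height $L$, width $L^{-3}$ and speed of order $L^{p-5}$ crosses a profile $v$. Its mass tends to zero, yet it turns $v$ into $ve^{-i\lambda|v|^2}$. The effect is the cross-phase modulation of nonlinear optics, and the ansatz is that of weakly nonlinear geometric optics \cite{CDS}. The usual error estimate would lose a factor $\exp(CL^5)$. We use normal forms \cite{Shatah} and the defocusing sign to lose only a power of $L$.
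\item[Step 2:] Before and after the crossing the pulse is strongly nonlinear, and we do not describe it. We only show that it does not disturb the rest of the solution. The tools are a modulated energy \cite{Brenier,AC} built on a rarefaction wave, and the one-dimensional interaction Morawetz identity \cite{CGT,PV}.
\item[Step 3:] For large $\lambda$, a small change of $|v|$ makes $\lambda|v|^2$ equal to any given phase modulo $2\pi$. This is the sensitivity exploited in \cite{CCT}. Pulses can therefore replace arbitrary phase jumps, and hence real potentials.
\item[Step 4:] Solutions with real potentials are dense among admissible curves. Modulus and phase are treated separately, as in the bilinear control theory of Beauchard and Pozzoli \cite{BP}, but here a whole trajectory has to be followed.
\end{itemize}

\section{Approximate solutions, linear stability, passage of a pulse}\label{s2}

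Fix $R,\lambda>0$, a profile $v\in C_c^\infty((-R,R))$, and $0\le\psi\in C_c^\infty((-1,1))$ with $\psi\not\equiv0$. Put
\[
q=\frac p2,\qquad \tau_*=R+2,\qquad v^+=v\,e^{-i\lambda|v|^2},\qquad
\kappa=\frac{4\lambda}{q^2(q+1)\int\psi^{p-2}} .
\]
The parameter $L$ tends to infinity along the sequence defined by
\begin{equation}\label{quant}
\tfrac12\kappa(q+1)L^2\textstyle\int\psi^p\in2\pi\Z ,
\end{equation}
and we set
\[
\eps=\frac1k=\kappa L^{5-p},\qquad W(\tau,x)=L\,\psi\big(L^3(x+R+2-2\tau)\big).
\]
In this section $C$ is independent of $L$. We write $A\preceq B$ if $A\le CL^cB$, where $c$ is an \emph{absolute} constant, in particular independent of $p$. Only finitely many exponents $c$ occur. We choose $p_0\ge100$ so large that $L^c\eps^{1/4}\to0$ for each of them.

\begin{proposition}[Passage of a pulse]\label{cross}
Let $y$ solve \eqref{nls} with $y_0=v+e^{ikx}W(0,\cdot)$. As $L\to\infty$,
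\begin{equation}\label{during}
\sup_{0\le t\le\eps\tau_*}\|y(t)-v^+\|\le\|v-v^+\|+o(1).
\end{equation}
Moreover $y(\eps\tau_*)=v_L+e^{ikx}w_L+r_L$, where $|v_L|=|v|$, $v_L\to v^+$ in $H^2$, $|w_L|=W(\tau_*,\cdot)$ and
\[
\|\partial_xw_L\|+\|\partial_xr_L\|+k\|r_L\|\preceq1 .
\]
\end{proposition}

We first construct an approximate solution. In the variable $\tau=kt\in[0,\tau_*]$ the equation reads
\[
\cL y=\eps f(y)-i\eps ay,\qquad \cL=i\partial_\tau+\eps\partial_x^2 .
\]
With $\phi=k(x-\tau)$ and $\cT_n=\partial_\tau+2n\partial_x$ we have
\begin{equation}\label{conj}
\cL(e^{in\phi}h)=e^{in\phi}\big(i\cT_n+\eps\partial_x^2+k(n-n^2)\big)h .
\end{equation}
For complex $A,B$, expand $f(A+Be^{i\theta})=\sum_{n\in\Z}f_n(A,B)e^{in\theta}$. By gauge invariance,
\[
f_0(A,B)=G(|A|^2,|B|^2)A,\qquad f_1(A,B)=G(|B|^2,|A|^2)B,
\]
where $G$ is real and homogeneous of degree $q$. For real arguments $f_0(A,B)/A$ is even in each variable, and $A^{-1}\partial_A$ costs two derivatives on even functions. As $p\ge100$, it follows that $G\in C^{10}([0,\infty)^2)$. The binomial series gives
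\begin{equation}\label{G}
G(\mu,0)=\mu^q,\quad G(0,\nu)=(q+1)\nu^q,\quad \partial_1G(0,\nu)=\tfrac12q^2(q+1)\nu^{q-1}.
\end{equation}

Let $g_0=\eps G(|v|^2,W^2)$ and $g_1=\eps G(W^2,|v|^2)$. For $j=0,1$ define $S_j$ by $\cT_jS_j=g_j$ and $S_j(0,\cdot)=0$. The amplitudes
\[
A_0=v\,e^{-iS_0},\qquad A_1=We^{-iS_1}
\]
solve $i\cT_jA_j=g_jA_j=\eps f_j(A_0,A_1)$. Set
\[
Y_0=A_0+A_1e^{i\phi},\qquad Y_1=\sum_{n\ne0,1}\frac{\eps^2f_n(A_0,A_1)}{n-n^2}\,e^{in\phi}.
\]
At $\tau=0$ and $\tau=\tau_*$ we have $A_0A_1=0$, and hence $Y_1=0$. We also write
\[
\eps f'(A_0+A_1e^{i\theta})z=\sum_{l\in\Z}(\alpha_lz+\beta_l\bar z)e^{il\theta},\qquad
\eps f'(Y_0)z=\alpha z+\beta\bar z .
\]
Thus $\alpha=\sum\alpha_le^{il\phi}=\eps(q+1)|Y_0|^p$ is real, and $\beta=\sum\beta_le^{il\phi}$.

Call a function of $(\tau,x)$ \emph{slow} if its derivatives of order at most three are $\preceq1$ in $L^\infty$. Since $|v|+W\le CL$ and $\eps L^{p+1}=\kappa L^6$, the chain rule shows that $W,g_j,S_j,A_j$ are slow. After four integrations by parts in $\theta$, it also shows that $\eps f_l(A_0,A_1)$, $\alpha_l$ and $\beta_l$ are slow, with an extra factor $(1+|l|)^{-4}$ in the bounds. This factor makes all series below converge.

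Put $\|h\|_*=\|h\|+\eps\|h_x\|$. The amplitudes are supported in a fixed interval, so \eqref{conj} gives
\begin{equation}\label{res}
\|Y_0\|_*\preceq1,\qquad \|Y_1\|_*+\|\cL(Y_0+Y_1)-\eps f(Y_0)\|_*\preceq\eps .
\end{equation}

\begin{lemma}[Linear stability]\label{lin}
Let $\tau_1\le\tau_*$, and let $z,F\in C([0,\tau_1];L^2)$ satisfy $\cL z=\alpha z+\beta\bar z+F$. Then, for large $L$ and uniformly in $\tau_1$,
\[
\sup\|z\|\preceq\|z(0)\|+\sup\|F\| .
\]
\end{lemma}

\begin{proof}
Let $\cN=\|z(0)\|+\sup\|F\|+\eps^{1/4}\sup\|z\|$, and write $h=O(\cN)$ if $\sup_\tau\|h\|\preceq\cN$. By the choice of $p_0$, it suffices to prove $z=O(\cN)$.

\emph{Reduction to two envelopes.} Fix an even real $\vartheta\in C_c^\infty((-2,2))$ equal to $1$ on $[-1,1]$. Let $m$ be one of the symbols
\[
m_1(\xi)=\vartheta(\eps^{1/4}\xi),\qquad m_2(\xi)=\vartheta(\eps^{3/4}\xi)-\vartheta(\eps^{1/4}\xi),
\]
and set $z_n=m(D)(e^{-in\phi}z)$, where $D=-i\partial_x$. Then $\eps\partial_xz_n$ and $\eps^2\partial_x^2z_n$ are $O(\cN)$. The operator $m(D)$ commutes with complex conjugation. Its kernel has first absolute moment at most $C\eps^{1/4}$, so its commutator with a slow function has norm $\preceq\eps^{1/4}$. Hence, uniformly in $n$,
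\begin{equation}\label{env}
\big(i\cT_n+\eps\partial_x^2+k(n-n^2)\big)z_n
=\sum_l\big(\alpha_lz_{n-l}+\beta_l\bar z_{l-n}\big)+O(\cN)=:F_n .
\end{equation}
Note that $\eps^{1/4}F_n=O(\cN)$, and that $\widehat{F_n}$ is supported in $\supp m$.

Fix $j\in\{0,1\}$. Suppose that, for some $n$, there is a function $V$ with
\begin{equation}\label{prim}
V,\quad \eps V_x,\quad \eps V_{xx},\quad \cT_jV-z_n\ =O(\cN).
\end{equation}
For every slow $\gamma$ we then have $(i\cT_j+\eps\partial_x^2)(-i\gamma V)=\gamma z_n+O(\cN)$, and likewise with $\bar V$ and $\bar z_n$. So the terms containing $z_n$ can be removed from the equation for $z_j$ by a small change of unknown. Such a $V$ exists in two cases.

If $n\notin\{0,1\}$, take $V=-i\eps z_n/(n-n^2)$. Then \eqref{env} gives \eqref{prim}, uniformly in $n$. If $n=1-j$ and $m=m_2$, take $V=\partial_x^{-1}z_n/(2(j-n))$. Then
\[
\cT_jV-z_n=\cT_nV=\frac{i\eps\partial_xz_n-i\partial_x^{-1}F_n}{2(j-n)},
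\]
and \eqref{prim} holds because $|\xi|\ge\eps^{-1/4}$ on $\supp m_2$.

In the equation for $z_j$, the terms containing $z_0$ and $z_1$ add up to the differential of $\eps f_j$ at $(A_0,A_1)$, applied to $(z_0,z_1)$. We therefore obtain new unknowns $\zeta_0,\zeta_1$ such that $\zeta_j-z_j$, $\eps\partial_x\zeta_j$ and $\eps\partial_x^2(\zeta_j-z_j)$ are $O(\cN)$, and
\begin{equation}\label{red}
(i\cT_j+\eps\partial_x^2)\zeta_j=g_j\zeta_j+A_j\big(b_j\sigma_j+b_j'\sigma_{1-j}\big)+O(\cN).
\end{equation}
Here $\sigma_j=\Re(\bar A_j\zeta_j)$ and $b_j=2\eps\,\partial_1G(|A_j|^2,|A_{1-j}|^2)$. The coefficient $b_j'$ equals $2\eps\,\partial_2G(|A_j|^2,|A_{1-j}|^2)$ if $m=m_1$, and vanishes if $m=m_2$. The functions $g_j,b_j,b_j'$ are real and slow.

\emph{The case $m=m_1$.} Here $\eps\partial_x^2\zeta_j=O(\cN)$. Together with $i\cT_jA_j=g_jA_j$, equation \eqref{red} gives $\cT_j\sigma_j=O(\cN)$, so $\sigma_j=O(\cN)$ for $j=0,1$. Then $i\cT_j\zeta_j=g_j\zeta_j+O(\cN)$, whence $\zeta_j=O(\cN)$.

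\emph{The case $m=m_2$, $j=0$.} We have $|A_0b_0\sigma_0|\le\Gamma_\tau|\zeta_0|$, where
\[
\Gamma(\tau,x)=C\eps\int_0^\tau\big(1+W^{p-2}(\tau',x)\big)\,d\tau'.
\]
The function $\Gamma$ is slow, and it is bounded independently of $L$ because $\eps L^{p-2}L^{-3}=\kappa$. The function $X=e^{-\Gamma}\zeta_0$ solves
\[
\cL X=(g_0-i\Gamma_\tau)X+e^{-\Gamma}A_0b_0\sigma_0+O(\cN).
\]
In the $L^2$ estimate for $X$, the first term on the right absorbs the second. Hence $\zeta_0=O(\cN)$.

\emph{The case $m=m_2$, $j=1$.} By \eqref{G} and homogeneity,
\[
|W^2b_1-p\,\eps W^p|\le C\eps(1+W^{p-2}).
\]
So for a suitable $C$ the function $B=W^2b_1+C\eps$ satisfies $B\ge\eps(1+W^p)$. Since $\cT_1W=0$, we also have $|\cT_1B|\le CB$. By \eqref{red}, the function $X^0=e^{iS_1}\zeta_1$ solves $(i\cT_1+\eps\partial_x^2)X^0=B\Re X^0+O(\cN)$.

Let $X=(1+\sqrt\eps\,\partial_x)^{-1}X^0$, so that $\|\zeta_1\|^2=\|X\|^2+\eps\|X_x\|^2$. From $B\Re X^0=(1+\sqrt\eps\,\partial_x)(B\Re X)-\sqrt\eps\,B_x\Re X$ we get
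\[
(i\cT_1+\eps\partial_x^2)X=B\Re X+E,\qquad \|E\|+\sqrt\eps\,\|E_x\|\preceq\cN .
\]
With $\delta=(1+\|B\|_\infty)^{-1}$, define
\[
Q[X]=\int\big(\eps|X_x|^2+B(\Re X)^2+\delta|X|^2\big)\,dx .
\]
Then $\|\zeta_1\|^2\preceq Q[X]\preceq\|\zeta_1\|^2$, and
\[
\frac{d}{d\tau}Q[X]\le\int(\cT_1B)(\Re X)^2-2\delta\int B\Re X\Im X+2\,Q[X]^{1/2}Q[E]^{1/2}.
\]
As $\delta B\le1$, the two integrals are at most $CQ[X]$, with $C$ independent of $L$. Gronwall's lemma yields $\zeta_1=O(\cN)$.

\emph{The remaining frequencies.} Let
\[
m_3(\xi)=1-\vartheta(\eps^{3/4}\xi)-\vartheta(\eps^{3/4}(\xi-k)),\qquad z^\flat=m_3(D)z .
\]
The three cases above show that $z-z^\flat=O(\cN)$. By \eqref{conj},
\[
\cL(e^{il\phi}\bar V)=-e^{il\phi}\,\overline{\cL V+\Omega_l(D)V},\qquad
\Omega_l(\xi)=2\eps\Big(\xi-\frac{lk}2\Big)^2+\frac{l(l-2)}2\,k .
\]
In particular $\Omega_0=2\eps\xi^2$, $\Omega_1=2\eps\xi(\xi-k)$ and $\Omega_2=2\eps(\xi-k)^2$, while $\Omega_l\ge C^{-1}(k+\eps\xi^2)$ for all other $l$. On $\supp m_3$ we therefore have
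\[
|\Omega_l(\xi)|\ge C^{-1}\eps^{-1/2}(1+\eps|\xi|)\qquad\text{for all }l\in\Z .
\]
Let $V_l=-\Omega_l(D)^{-1}z^\flat$. Then $V_l$, $\eps\partial_xV_l$ and $\cL V_l$ are $O(\cN)$, uniformly in $l$. So $h=\sum_l\beta_le^{il\phi}\bar V_l$ satisfies $h=O(\cN)$ and $\cL h=\beta\overline{z^\flat}+O(\cN)$. Consequently
\[
\cL(z-h)=\alpha(z-h)+O(\cN).
\]
Since $\alpha$ is real, $z-h=O(\cN)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{cross}]
Let $z=y-Y_0-Y_1$. Then $z(0)=0$ and $\cL z=\alpha z+\beta\bar z+F$, with
\begin{align*}
F={}&\eps\big[f(y)-f(Y_0)-f'(Y_0)(y-Y_0)\big]+\eps f'(Y_0)Y_1\\
&-i\eps ay-\big[\cL(Y_0+Y_1)-\eps f(Y_0)\big].
\end{align*}
Suppose that $\|z\|_*\le\eps^{3/4}$ on $[0,\tau_1]$. Then $\|y-Y_0\|_*\le2\eps^{3/4}$, and the inequality $\|h\|_\infty^2\le\|h\|\|h_x\|$ gives $\|y-Y_0\|_\infty\le2\eps^{1/4}$. By Taylor's formula and \eqref{res},
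\[
\|F\|_*\preceq\eps+\|y-Y_0\|_\infty\|y-Y_0\|_*\preceq\eps .
\]
Lemma~\ref{lin} gives $\|z\|\preceq\eps$. The function $\eps z_x$ solves the same linear equation with source $\eps F_x+\eps\alpha_xz+\eps\beta_x\bar z$, whose norm is $\preceq\eps$. Hence $\|z\|_*\preceq\eps$ on $[0,\tau_1]$. For large $L$ this improves the assumed bound, so by continuity it holds on $[0,\tau_*]$.

Take $v_L=A_0(\tau_*)$, $w_L=e^{-ik\tau_*}A_1(\tau_*)$ and $r_L=z(\tau_*)$. It remains to study $S_0$. For $|x|\le R$ and $\mu=|v(x)|^2$,
\[
S_0(\tau_*,x)=\eps\tau_*\mu^q+\frac\kappa2L^{2-p}\int_\R\big[G(\mu,L^2\psi^2(x'))-G(\mu,0)\big]dx' .
\]
Expand in $\mu$, using \eqref{G} and the bound $|\partial_1^2G|\le CL^{p-4}$ on the relevant range. This gives
\[
S_0(\tau_*,\cdot)=\tfrac12\kappa(q+1)L^2\textstyle\int\psi^p+\lambda|v|^2+O(L^{-2})\quad\text{in }C^2([-R,R]).
\]
By \eqref{quant}, $v_L\to v^+$ in $H^2$.

At an intermediate time, $S_0(\tau,x)=O(\eps)$ ahead of the pulse and $S_0(\tau,x)=S_0(\tau_*,x)+O(\eps)$ behind it. The pulse occupies an interval of length $2L^{-3}$, and $\|A_1\|=CL^{-1/2}$. This proves \eqref{during}.
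\end{proof}

\section{Kicked solutions, modulated energy, escape of the pulse}

\begin{definition}
Let finitely many distinct times $t_j$ in the interior of a compact interval be given, together with real functions $\Phi_j\in W^{2,\infty}(\R)$. A \emph{kicked solution} is a function $u$ that is an $H^2$ solution of the equation in \eqref{nls} between these times and satisfies $u(t_j)=u(t_j+)=e^{-i\Phi_j}u(t_j-)$.
\end{definition}

A kicked solution is determined by its kicks and its value at one time. From now on $s=\frac12-\frac1p$. The next lemma is a form of the subcritical theory of \cite{CW}. What matters for us is that $s<\frac12$.

\begin{lemma}\label{stab}
Let $u$ be a kicked solution. There are $C,\delta>0$ such that every kicked solution $y$ with the same kicks, and with $\|y(t')-u(t')\|_{H^s}\le\delta$ at some time $t'$, satisfies
\[
\sup_t\|y(t)-u(t)\|_{H^s}\le C\|y(t')-u(t')\|_{H^s}.
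\]
\end{lemma}

\begin{proof}
Strichartz's estimate bounds $e^{it\partial_x^2}$ from $L^2$ to $L^{p+1}_tL^r_x$, where $\frac1r=\frac12-\frac2{p+1}<s$. By Sobolev embedding, it maps $H^s$ to $X=L^\infty_tH^s_x\cap L^{p+1}_tL^\infty_x$. With $\Lambda=\|y\|_\infty+\|u\|_\infty$, the description of $H^s$ by difference quotients gives
\[
\|f(y)-f(u)\|_{H^s}\le C\Lambda^{p}\|y-u\|_{H^s}+C\Lambda^{p-1}\big(\|y\|_{H^s}+\|u\|_{H^s}\big)\|y-u\|_\infty .
\]
On a time interval of length $h$ it follows that
\[
\|f(y)-f(u)\|_{L^1H^s}\le Ch^{1/(p+1)}(\|y\|_X+\|u\|_X)^p\|y-u\|_X .
\]
Multiplication by $a$ and by $e^{\pm i\Phi_j}$ is bounded on $H^s$. Thus the flow is Lipschitz on any ball of $H^s$, for a time that depends only on the radius. Finitely many iterations give the lemma.
\end{proof}

\begin{lemma}[Escape]\label{escape}
Let $y$ and $u$ be kicked solutions on $[0,T]$ with the same kicks. Suppose that $T$, $\|a\|_{W^{1,\infty}}$, $\|u(0)\|_{H^2}$, the number of kicks and all $\|\Phi_j\|_{W^{2,\infty}}$ are at most $K$. Suppose also that
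\begin{gather*}
y(0)=u(0)+e^{ikx}w+r,\qquad \supp u(0)\subset(-\infty,0],\qquad \supp w\subset[1,\infty),\\
\|w\|\le1,\qquad \|w_x\|^2+\|w\|_{L^{p+2}}^{p+2}\le k^{1+5/p},\qquad \|r_x\|+k\|r\|\le k^{1/2}.
\end{gather*}
If $k\ge k_0(K,p)$, then
\[
\sup_t\|y(t)-u(t)\|\le C(K,p)\big(\|w\|+k^{-1/4}\big).
\]
\end{lemma}

\begin{proof}
Implicit constants depend only on $K$ and $p$, and $o(\cdot)$ refers to $k\to\infty$. Note that $\|y(t)\|+\|u(t)\|_{H^2}\lesssim1$. Set
\[
\cE=k^{1+5/p},\qquad M=k^{-1+11/(2p)},
\]
so that $k^{-1}\cE^{1/2}\log k=o(M^{1/2})$.

\emph{Modulated energy.} Choose a smooth function $b$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $b'>0$ on $(0,1)$. Define $\xi(t,x)$ by $x=\xi+2kt\,b(\xi)$, and put $U=kb(\xi)$ and $J=1+2kt\,b'(\xi)$. Then $\xi_x=1/J$, $\xi_t+2U\xi_x=0$ and
\[
U_t+2UU_x=0,\qquad U_x\ge0,\qquad U_{xxx}=\frac{k\,b'''}{J^4}-\frac{6k^2t\,(b'')^2}{J^5}.
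\]
Since $b'\ge0$ has a bounded second derivative, $(b'')^2\lesssim b'$. Hence $|U_{xxx}|\lesssim k$.

If $ih_t+h_{xx}=F$, then $\rho=|h|^2$ and $j=2\Im(\bar hh_x)$ satisfy
\begin{equation}\label{laws}
\begin{aligned}
\rho_t+j_x&=2\Im(\bar hF),\\
j_t+(4|h_x|^2-\rho_{xx})_x&=4\Re(F\bar h_x)-2\,\partial_x\Re(F\bar h).
\end{aligned}
\end{equation}
Write $D_U=\partial_x-iU$ and $H[y]=\int|D_Uy|^2+\frac2{p+2}|y|^{p+2}$. With $h=y$ we have $|D_Uy|^2=|y_x|^2-Uj+U^2\rho$. So between kicks, \eqref{laws} and the energy identity give
\begin{align*}
\frac d{dt}H[y]={}&-\int U_x\Big(4|D_Uy|^2+\frac{2p}{p+2}|y|^{p+2}\Big)+\int U_{xxx}|y|^2\\
&-2\int a\big(|D_Uy|^2+|y|^{p+2}\big)-2\Re\int a'y\,\overline{D_Uy}\ \le\ C(H[y]+k).
\end{align*}
A kick replaces $H$ by at most $2H+C$. The same holds for $u$, and $H[y]+H[u]\lesssim\cE$ at $t=0$. Therefore
\begin{equation}\label{H}
H[y]+H[u]\lesssim\cE\quad\text{on }[0,T].
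\end{equation}
In particular,
\begin{equation}\label{tail}
\|u\|_{L^2(\xi\ge1/4)}\lesssim k^{-1}\|Uu\|\le k^{-1}\big(\|D_Uu\|+\|u_x\|\big)=o(M^{1/2}).
\end{equation}

\emph{Localization.} Let $\chi_0$ and $\chi$ be smooth functions of $\xi$ with values in $[0,1]$. We take $\chi_0=1$ for $\xi\le\frac14$ and $\chi_0=0$ for $\xi\ge\frac12$, while $\chi=1$ for $\xi\le\frac12$ and $\chi=0$ for $\xi\ge\frac34$. Their first two $x$-derivatives are $\lesssim(1+kt)^{-1}$. Moreover
\[
\mathcal C_\chi:=[i\partial_t+\partial_x^2,\chi]=2\chi_xD_U+\chi_{xx},
\]
and similarly for $\chi_0$. By \eqref{H},
\begin{equation}\label{comm}
\|\mathcal C_\chi y\|_{L^1L^2}+\|\mathcal C_{\chi_0}u\|_{L^1L^2}\lesssim k^{-1}\cE^{1/2}\log k=o(M^{1/2}).
\end{equation}
Put $\tilde u=\chi_0u$, $z=y-\tilde u$, $\zeta=\chi z=\chi y-\tilde u$ and $N=f(y)-f(\tilde u)$. Then $|\tilde u|+|\tilde u_x|\lesssim1$, and
\begin{gather*}
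i\zeta_t+\zeta_{xx}=\chi N+e,\qquad e=-ia\zeta+e_0,\\
e_0=\mathcal C_\chi y-\mathcal C_{\chi_0}u+(\chi_0^{p+1}-\chi_0)f(u).
\end{gather*}
By \eqref{tail} and \eqref{comm}, $\|e_0\|_{L^1L^2}=o(M^{1/2})$. Also $\|\zeta(0)\|^2\le\|r\|^2=o(M)$, and kicks do not change $\|\zeta\|$.

Assume that $\|\zeta\|^2\le M$ on $[0,t^*]$. We shall prove that $\|\zeta\|^2=o(M)$ there, uniformly in $t^*$. By continuity we may then take $t^*=T$. Time integrals below are over $[0,t^*]$. Let $\rho$ and $j$ be the densities of $\zeta$. Since $\|\zeta_x\|\le\|D_U\zeta\|+k\|\zeta\|$, we have
\begin{equation}\label{sizes}
\begin{gathered}
\|\zeta_x\|\lesssim kM^{1/2},\qquad \|e\|_{L^1L^2}\lesssim M^{1/2},\\
\|\rho\|_{L^1}\le M,\qquad \|\rho\|_\infty+\|j\|_{L^1}\lesssim kM .
\end{gathered}
\end{equation}

\emph{Interaction estimate.} Define
\[
\Psi=\frac{|y|^{p+2}-|\tilde u|^{p+2}}{p+2}-\Re\big(f(\tilde u)\bar z\big),\qquad \Pi=2\Re(N\bar z)-4\Psi .
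\]
Then $\Psi_x=\Re(N\bar z_x)+\Re\big((N-f'(\tilde u)z)\overline{\tilde u_x}\big)$, and \eqref{laws} becomes
\begin{align}
\rho_t+j_x&=h_1+2\Im(\bar\zeta e),\label{l1}\\
j_t+\big(4|\zeta_x|^2-\rho_{xx}+\chi^2\Pi+2\Re(e\bar\zeta)\big)_x&=(\chi^2)_x\Pi+h_2+4\Re(e\bar\zeta_x),\label{l2}
\end{align}
where $h_1=2\chi^2\Im(\bar zN)$ and $h_2=-4\chi^2\Re\big((N-f'(\tilde u)z)\overline{\tilde u_x}\big)$. Both vanish for $\xi>\frac12$, where $N=f(z)$. Considering $|z|\le1$ and $|z|\ge1$ separately, we find
\[
|h_1|+|h_2|+\Big|\Pi-\frac{2p}{p+2}|z|^{p+2}\Big|\lesssim|z|^2+|z|^{p+1}.
\]
Hence $\Pi\ge|z|^{p+2}-C|z|^2$, $\|\Pi\|_{L^1_x}\lesssim\cE$, and
\[
\iint\big(|h_1|+|h_2|\big)\lesssim M+I,\qquad I:=\iint_{\xi\le1/2}|\zeta|^{p+1}.
\]

Let $\mathcal I(t)=\iint_{x'<x}\rho(t,x')j(t,x)\,dx'dx$, so that $|\mathcal I|\lesssim kM^2$. We use \eqref{l1}, \eqref{l2} and the identity $4\rho|\zeta_x|^2-j^2=\rho_x^2$. Between kicks they give
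\begin{align*}
\mathcal I'={}&\int\big(2\rho_x^2+\rho\chi^2\Pi\big)+2\int\rho\Re(e\bar\zeta)
+\int j\int_{-\infty}^x\big(h_1+2\Im(\bar\zeta e)\big)\\
&+\int\big((\chi^2)_x\Pi+h_2+4\Re(e\bar\zeta_x)\big)\int_{-\infty}^x\rho .
\end{align*}
Integrate over the at most $K+1$ intervals between kicks. We have \eqref{sizes}, as well as $\int\rho^2\,dx\lesssim kM^2$ and $\iint|(\chi^2)_x\Pi|\lesssim k^{-1}\cE\log k\lesssim kM$. Thus
\begin{equation}\label{Mor}
X:=\iint\rho_x^2+\iint_{\xi\le1/2}|\zeta|^{p+4}\ \lesssim\ kM(M+I).
\end{equation}

The inequality $\|\rho\|_\infty^3\lesssim\|\rho\|_{L^1}\|\rho_x\|^2$ gives $\iint|\zeta|^8\lesssim M^2X$. With $\theta=3/(p-4)$ we have $p+1=(1-\theta)(p+4)+8\theta$. By H\"older's inequality and \eqref{Mor},
\[
I\lesssim M^{2\theta}X\lesssim kM^{\frac{p+2}{p-4}}(M+I).
\]
Since $\frac{11}{2p}<\frac6{p+2}$, the factor $kM^{(p+2)/(p-4)}$ tends to zero. As $I$ is finite, $I=o(M)$. Now \eqref{l1} and Gronwall's lemma give
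\[
\|\zeta(t)\|^2\lesssim\|\zeta(0)\|^2+I+M^{1/2}\|e_0\|_{L^1L^2}=o(M),
\]
as claimed.

\emph{Conclusion.} We have $y-u=\zeta-(1-\chi_0)u+(1-\chi)y$. The first two terms have norm $\lesssim M^{1/2}\le k^{-1/4}$. The third solves a Schr\"odinger equation with the real potential $|y|^p$, the damping $a$ and the source $-\mathcal C_\chi y$. By \eqref{comm}, its norm is $\lesssim\|w\|+\|r\|+M^{1/2}$.
\end{proof}

\section{Removal of kicks, potentials, admissible curves}

Let $\cS$ be the closure in $C([0,T];L^2)$ of the set of solutions of \eqref{nls} with data in $C_c^\infty(\R)$. By Lemma~\ref{stab}, it contains all $H^2$ solutions.

\begin{lemma}[Removal of one kick]\label{remove}
Let $u$ be a kicked solution on $[0,T]$, let $t_0$ be one of its kick times, and let $d=\|u(t_0+)-u(t_0-)\|$. For every $\eta>0$ there is a kicked solution $y$ with the same kicks, except that it has none at $t_0$, such that
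\[
\|y(t)-u(t)\|\le\eta+d\,\mathbf 1_{[t_0,t_0+\eta]}(t),\qquad 0\le t\le T .
\]
\end{lemma}

\begin{proof}
Write $u_-=u(t_0-)$ and $u(t_0+)=e^{-i\Phi}u_-$. We claim that for every $\delta>0$ there are $\lambda>0$ and $v\in C_c^\infty(\R)$ with
\begin{equation}\label{stair}
\|v-u_-\|_{H^s}+\|v\,e^{-i\lambda|v|^2}-e^{-i\Phi}u_-\|_{H^s}<\delta .
\end{equation}
A family of functions with supports in a fixed interval and bounded total variation has Fourier transforms $O((1+|\xi|)^{-1})$. For such a family, convergence in $L^2$ implies convergence in $H^s$, because $s<\frac12$.

To prove the claim we may assume $u_-\in C_c^\infty$. Sampling on a fine grid, we approximate $u_-$ and $e^{-i\Phi}u_-$ in $H^s$ by finite sums $\sum c_n\mathbf 1_{I_n}$ and $\sum c_ne^{-i\varphi_n}\mathbf 1_{I_n}$ over disjoint intervals. Take $\lambda$ large, and increase each $|c_n|^2$ by at most $2\pi/\lambda$ so that $\lambda|c_n|^2\in\varphi_n+2\pi\Z$. Both sums change by an arbitrarily small amount in $H^s$, and the map $c\mapsto ce^{-i\lambda|c|^2}$ now takes the first to the second. Finally, keep $\lambda$ fixed and mollify the first sum. The mollified functions and their images under this map converge in $L^2$ with bounded variation. This proves \eqref{stair}.

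Let $u^-$ be the kicked solution on $[0,t_0]$ with $u^-(t_0)=v$, and let $u^+$ be the one on $[t_0,T]$ with $u^+(t_0)=v^+=ve^{-i\lambda|v|^2}$. Both have the remaining kicks of $u$. By Lemma~\ref{stab}, they are within $C\delta$ of $u$ on $[0,t_0)$ and $[t_0,T]$ respectively, where $C$ depends only on $u$.

Apply Section~\ref{s2} to $v$ and $\lambda$. Let $y$ have the remaining kicks of $u$ and satisfy
\[
y(t_0)=v+e^{ikx}W(0,\cdot).
\]
Put $t_1=t_0+\eps\tau_*$. For large $L$ there is no kick in $[t_0,t_1]$, and \eqref{during} gives $\|y-u\|\le d+C\delta+o(1)$ on this interval.

At time $t_1$ we have the decomposition of Proposition~\ref{cross}, with $\supp v_L\subset[-R,R]$, $\supp w_L\subset[R+1,\infty)$ and
\[
\|w_L\|=CL^{-1/2},\qquad \|w_L\|_{L^{p+2}}^{p+2}=CkL^4=o(k^{1+5/p}).
\]
Quantities $\preceq1$ are $o(k^{1/4})$, so Lemma~\ref{escape} applies after a translation. It shows that on $[t_1,T]$ the function $y$ is within $o(1)$ of the kicked solution issued from $v_L$. By Lemma~\ref{stab}, the latter is within $o(1)$ of $u^+$.

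For earlier times consider $\overline{y(t_0-t,-x)}$. It is a kicked solution for the coefficient $-a(-x)$, and its initial value is $\overline{v(-x)}+e^{ikx}W(0,-x)$. Lemma~\ref{escape} applies again, and gives $\|y-u^-\|=o(1)$ on $[0,t_0]$. We conclude by choosing first $\delta$ small and then $L$ large.
\end{proof}

\begin{lemma}[Potentials]\label{pot}
Let $V\in C([0,T];W^{2,\infty})$ be real, and let $u\in C([0,T];H^2)$ solve
\begin{equation}\label{Veq}
iu_t+u_{xx}-f(u)+iau=Vu .
\end{equation}
Then $u\in\cS$.
\end{lemma}

\begin{proof}
Let $h=T/n$ and $t_j=jh$. Let $u^n$ be the kicked solution with $u^n(0)=u(0)$ and $\Phi_j=hV(t_j)$ for $0<j<n$. Denote the flow of \eqref{nls} by $\mathcal U_t$. Duhamel's formula gives, uniformly in $j$,
\[
\|e^{-i\Phi_j}\mathcal U_hu(t_{j-1})-u(t_j)\|_{H^1}=o(h).
\]
On a fixed ball of $H^1$ the maps $e^{-i\Phi_j}\mathcal U_h$ have Lipschitz constant $1+Ch$. Hence $u^n\to u$ in $H^1$, uniformly in time. The jumps of $u^n$ are $O(h)$ in $L^2$.

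Fix $n$ and remove the kicks one after another by Lemma~\ref{remove}, with $\eta<h/n$. Each removal changes the remaining jumps by at most $2\eta$, and the intervals $[t_j,t_j+\eta]$ are disjoint. We obtain an $H^2$ solution of \eqref{nls} that is within $O(h)$ of $u^n$ in $L^2$ at all times. Now let $n\to\infty$.
\end{proof}

We call $\rho$ a \emph{density} if it is smooth and positive on $[0,T]\times\R$, equals $\delta\sech x$ for large $|x|$ and some constant $\delta>0$, and satisfies $\int(\rho_t+2a\rho)\,dx=0$ for all $t$. A \emph{phase} of $\rho$ is a real function $S$ such that $S(\cdot,0)$ is smooth and
\begin{equation}\label{phase}
2\rho S_x=-\int_{-\infty}^x(\rho_t+2a\rho)\,dx' .
\end{equation}

\begin{lemma}\label{mad}
If $\rho$ is a density and $S$ is a phase of $\rho$, then $\sqrt\rho\,e^{iS}\in\cS$.
\end{lemma}

\begin{proof}
By \eqref{phase} and Madelung's classical computation, $u=\sqrt\rho\,e^{iS}$ solves \eqref{Veq} with
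\[
V=-S_t-S_x^2+\frac{(\sqrt\rho)_{xx}}{\sqrt\rho}-\rho^{p/2}.
\]
For large $\pm x$ we have $S_x=\cosh x\int_x^{\pm\infty}a(x')\sech x'\,dx'$. This function is bounded and independent of $t$, and it satisfies $S_{xx}=S_x\tanh x-a$. Thus $S_x$ and $S_t$ belong to $C([0,T];W^{2,\infty})$. So does $V$, and $u\in C([0,T];H^2)$. Lemma~\ref{pot} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The identity \eqref{mass} passes to uniform limits in $L^2$, so limits of solutions are admissible. Conversely, let $u$ be admissible. Fix $0\le\varphi\in C_c^\infty(\R)$ with $\int\varphi=1$, and put $\bar a=\int a\varphi$. We shall use the inequality $\|\sqrt\rho-\sqrt{\rho'}\|^2\le\|\rho-\rho'\|_{L^1}$.

\emph{The modulus.} The range of $u$ is compact in $L^2$. Hence $u$ is uniformly approximated by finite sums $\sum c_j(t)\varphi_j(x)$, where the functions $0\le\varphi_j\in C_c^\infty$ have disjoint supports and the $c_j$ are smooth. The range of a smooth curve has measure zero in $\mathbb C$, so after adding small constants we may assume that no $c_j$ vanishes. There is then a smooth real $\Theta(t,x)$ that is an argument of $c_j(t)$ on $\supp\varphi_j$ for each $j$. Thus $u$ is approximated arbitrarily well by $\sqrt{\tilde\rho}\,e^{i\Theta}$, where $\tilde\rho=\sum|c_j|^2\varphi_j^2+\delta\sech x$.

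Since $u$ is admissible, the smooth function
\[
d(t)=\int\tilde\rho(t)\,dx-\int\tilde\rho(0)\,dx+2\int_0^t\!\int a\tilde\rho\,dx\,dt'
\]
is then uniformly as small as we wish. The solutions of $c'+2\bar ac=-d'$ are
\[
c(t)=c(0)e^{-2\bar at}-d(t)+2\bar a\int_0^te^{-2\bar a(t-t')}d(t')\,dt' .
\]
A suitable choice of $c(0)$ gives $0\le c\le C(\bar a,T)\|d\|_\infty$, and then $\rho_0=\tilde\rho+c\varphi$ is a density. It therefore suffices to prove that $\sqrt{\rho_0}\,e^{i\Theta}\in\cS$ for every density $\rho_0$ and every smooth real $\Theta$.

\emph{The argument.} Let $S^0$ be a phase of $\rho_0$, and let $0<\eta<1$. Choose $R$ with $\int_{|x|>R}\rho_0<\eta$ for all $t$. Choose a real polynomial $P(t,x)$ such that
\[
|S^0-\Theta-P|<\eta\quad\text{on }[0,T]\times[-R,R].
\]
Adding a small multiple of a high power of $x$, we arrange that $P(t,\cdot)$ is nonconstant for every $t$. Consider the sets
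\[
E_\omega(t,\theta)=\big\{|x|\le R:\ \operatorname{dist}\big(P(t,x)+\theta,\ \pi+2\pi\Z\big)\le\omega\big\}.
\]
Their measure is upper semicontinuous in $(t,\theta)\in[0,T]\times\R/2\pi\Z$, and it decreases to zero as $\omega\downarrow0$. By Dini's theorem we can fix $\omega>0$ such that $\int_{E_\omega(t,\theta)}\rho_0<\eta$ for all $(t,\theta)$.

Let $Z$ be smooth, real and $2\pi$-periodic, with $Z(\theta)=-\theta^2/2$ for $|\theta|\le\pi-\omega$. Let $\chi\in C_c^\infty(\R)$ be real and equal to $1$ on $[-R,R]$. Define
\begin{gather*}
\Lambda(t,x,\theta)=\chi(x)Z(P(t,x)+\theta),\qquad \rho_1=-2(\rho_0\Lambda_x)_x,\\
\rho^n(t,x)=\rho_0(t,x)+\frac1n\rho_1(t,x,nt)+\gamma_n(t)\varphi(x),
\end{gather*}
where $\gamma_n'+2\bar a\gamma_n=-\frac2n\int a\rho_1(t,x,nt)\,dx$ and $\gamma_n(0)=0$. Both $\gamma_n$ and $\gamma_n'$ are $O(1/n)$. Since $\int\rho_1\,dx=0$, the function $\rho^n$ is a density for large $n$. Moreover
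\[
\rho^n_t+2a\rho^n=\partial_t\rho_0+2a\rho_0-2(\rho_0\Lambda_{\theta x})_x+O(1/n),
\]
where $\Lambda$ is evaluated at $\theta=nt$. The remainder has zero integral in $x$. Both the remainder and $\rho^n-\rho_0$ are supported in a fixed compact set. By \eqref{phase}, $\rho^n$ therefore has a phase satisfying
\[
S^n=S^0+\Lambda_\theta(t,x,nt)+nt+O(1/n)
\]
uniformly on $[0,T]\times\R$. For $|x|\le R$ this reads
\[
S^n-\Theta=(S^0-\Theta-P)+\big[P+nt+Z'(P+nt)\big]+O(1/n).
\]
The square bracket belongs to $2\pi\Z$ unless $x\in E_\omega(t,nt)$. Hence
\[
\limsup_{n\to\infty}\ \sup_t\big\|\sqrt{\rho^n}\,e^{iS^n}-\sqrt{\rho_0}\,e^{i\Theta}\big\|^2\le8\eta+\eta^2\sup_t\int\rho_0\,dx .
\]
By Lemma~\ref{mad}, $\sqrt{\rho^n}\,e^{iS^n}\in\cS$. Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) The upper bound follows from \eqref{mass}. For $0\ne u_0\in L^2$ let $\gamma=\|u_0\|^{-2}\int a|u_0|^2$. The curve $e^{-\gamma t}u_0$ is admissible. We can take $\|u_0\|$ slightly below $R$ and $\gamma$ arbitrarily close to $\inf a$, so Theorem~\ref{main} gives the lower bound.

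(ii) Join $y_0$ to $-y(T)$ by a continuous curve on the sphere of radius $\|y_0\|$ in $L^2$. This curve is admissible. Hence there are solutions $y^n$ with $y^n(0)\to y_0$ and $y^n(T)\to-y(T)\ne y(T)$ in $L^2$.
\end{proof}

\section{Final conclusions}

The table below places Theorem~\ref{main} among the closest earlier results.

\begin{center}\small
\begin{tabular}{|p{2.7cm}|p{3.7cm}|p{4.8cm}|}
\hline
Reference & Setting & Conclusion\\ \hline
Christ, Colliander and Tao \cite{CCT} & Whole space, mass supercritical, no damping & The flow is not uniformly continuous in $L^2$\\ \hline
Laurent \cite{Laurent} & Circle, cubic, localized damping & Mass decay, uniform on balls of $L^2$\\ \hline
Cavalcanti et al.\ \cite{CCOSV} & Bounded, whole and exterior domains, $p>0$ & Mass decay, with constants depending on $\|y_0\|_{H^1}$\\ \hline
Le Balc'h and Martin \cite{LM} & Tori of dimension $\le3$, cubic, geometric condition & Decay of the total energy, uniform in the data\\ \hline
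This paper & Line, $p\ge p_0$, any real $a\in W^{1,\infty}$ & Solutions are dense among admissible curves; the uniform decay rate on balls of $L^2$ is $\inf a$\\ \hline
\end{tabular}
\end{center}

\subsection{Scope of the result}
The solutions constructed here have very large $H^1$ norms. Theorem~\ref{main} is therefore compatible with the statement of \cite{CCOSV}, which we have not used. It shows that, on the line and for $p\ge p_0$, the $H^1$ norm in that statement cannot be replaced by the mass.

We do not know the smallest power for which Theorem~\ref{main} holds. The proof also does not cover bounded domains, where the pulse cannot escape, or higher dimensions, since Lemma~\ref{escape} rests on a one-dimensional interaction estimate.

\end{document}
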